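# Finite width resolves the deep equilibrium kernel into a random mosaic

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep equilibrium kernel (DEK) is the wide limit of inner products between features updated by stochastic gradient descent (SGD). The kernel reaches a fixed point while the features stay random. We ask whether the features have an equilibrium of their own, and how it depends on the input. For the ReLU model, the limiting kernel is discontinuous on the diagonal, and at every large finite width SGD determines a unique equilibrium feature map. We find the microscopic structure of this map. Below an exponentially small input distance the discontinuity disappears. At $r$ times that distance, the kernel converges to a random variable which takes its diagonal value with probability $1/(1+r)$. Jointly, nearby inputs form a random mosaic, the stationary state of a process in which cells are cut by random hyperplanes and merge in pairs. Along a line, this is the partition of a chromosome by ancestry that arises in population genetics. The result locates exactly where the limits of infinite width and infinitely many iterations stop commuting.

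## 1 Implicit kernels and implicit features

An implicit layer assigns to an input $X$ the limit $\psi_X$ of an iteration. The paper *Stochastic gradient updates yield deep equilibrium kernels*, cited as [DEK], builds a kernel from this idea. It updates features by SGD, sends the width to infinity, and then iterates the resulting deterministic map on Gram matrices. The fixed point is called the limiting DEK, or ℓDEK.

In this order of limits, the feature $\psi_X$ is never constructed. Convergence of inner products does not say that two runs of SGD, given the same input and the same samples, approach each other. Nor does it say which inputs receive nearly the same feature.

### 1.1 Our contribution: the equilibrium feature map and its local limit

**The question.** Is there an equilibrium feature map behind the ℓDEK, and what does it look like as a function of the input?

**Why the DEK is special.** The activations of the DEK come from differentiating a likelihood. A ReLU link therefore multiplies the data by a discontinuous gate, and the data are injected again at every step. Two runs with the same gates contract towards each other, whereas one disagreeing gate sends them apart. Rare fluctuations bring separated runs together, and any difference between their inputs eventually separates them again. The equilibrium balances these two effects.

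**Contributions.** We construct the equilibrium features and determine this balance, including its constant. Let $d$ be the data dimension, and let $T_d=e^{\Theta(d)}$ be the time SGD needs to forget its initial guess.

**Corollary 3 and Theorem 4 (informal).** *Measure input distances in units of $\pi/(dT_d)$. As the width grows, nearby inputs fall into random cells. Equilibrium features have correlation $1$ within a cell and a fixed correlation $\varrho_*<1$ across cells. The cells follow the stationary law of a process in which each pair merges at rate one and each cell is cut by isotropic random hyperplanes. Two inputs at distance $r$ share a cell with probability $1/(1+r)$.*

In these units, the law of the mosaic depends neither on the regularisation nor on how fast the feature dimension outgrows $d$.

## 2 Background

### 2.1 The ReLU deep equilibrium kernel

Take a Gaussian likelihood, a ReLU inverse link, and data $QX\in\mathbb R^d$ for an input $X\in\mathbb R^l$. With regularisation $\lambda$ and step size $\lambda^{-1}\sqrt{d/m}$, the update of a feature $\psi\in\mathbb R^m$ in [DEK, equation (35)] is

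$$g^{(t)}(\psi;X)=\frac{1}{\lambda\sqrt{dm}}V^{(t)\top}h,\qquad h=(QX-V^{(t)}\psi)\odot \mathrm u(V^{(t)}\psi).\tag{1}$$

The matrices $V^{(t)}\in\mathbb R^{d\times m}$, $t\in\mathbb Z$, have independent standard Gaussian entries and are shared by all inputs. The function $\mathrm u$ is the Heaviside step, with $\mathrm u(0)=1/2$. This is the rectified model in the finite-width study of [DEK, § 4.1].

Put $\beta=1/(2\lambda^2)$. The kernel update rule is

$$\mathsf G(\Sigma)_{12}=\beta\Big(X_1^\top X_2\,\kappa_0(\cos\theta)+\sqrt{\Sigma_{11}\Sigma_{22}}\,\kappa_1(\cos\theta)\Big),\qquad \mathsf G(\Sigma)_{aa}=\beta(|X_a|^2+\Sigma_{aa}).$$

Here $\theta$ is the angle between features with Gram matrix $\Sigma$, and

$$\kappa_0(\cos\theta)=1-\frac\theta\pi,\qquad \kappa_1(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}$$

are the arc-cosine kernels of Cho & Saul (2009). Whether $\mathsf G$ is a contraction is left open in [DEK, § G.2.4].

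### 2.2 Order of limits and discontinuous units

For stable equilibrium networks with Lipschitz activations, Feng & Kolter (2023) and Gao et al. (2023) exchange the limits of width and depth at fixed inputs. We allow inputs to approach each other, and find the distance at which the exchange fails for (1).

The instability caused by discontinuous units is known in mean-field theory (van Vreeswijk & Sompolinsky, 1998; Blumenfeld et al., 2019). Keup et al. (2021) compute the residual correlation between two copies of a binary network. Our Proposition 1 is an instance of that mechanism. The coexistence of local contraction and macroscopic instability is known as stable chaos (Politi et al., 1993; Monteforte & Wolf, 2012).

The closest rigorous work we know is by Jonasson et al. (2023). They show that two inputs to a random sign network stay decorrelated at depths subexponential in the width, although their representations eventually become equal or opposite. That absorption is permanent, because the input enters only once. For (1), merging competes with splitting, and finding the equilibrium requires both rates to relative accuracy $1+o(1)$.

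### 2.3 Random partitions

Merging each pair of blocks at rate one gives the coalescent of Kingman (1982). Cutting cells independently by random hyperplanes gives the STIT tessellation of Nagel & Weiss (2005), whose kernels are studied by O'Reilly & Tran (2022). On a line, the combination is the partitioning process of population genetics (Wiuf & Hein, 1997; Esser et al., 2016; Lambert et al., 2021). Our contribution is to derive this combination, in any dimension, from SGD.

### 2.4 Notation

A *run* is a sequence $\psi^{(t+1)}=g^{(t)}(\psi^{(t)};X)$. Its *gates* at step $t$ are the entries of $\mathrm u(V^{(t)}\psi^{(t)})$, and $h$ in (1) is its *residual*. The rows of $V^{(t)}$ are $v_i^{(t)}$. Distances between Gram matrices are entrywise maxima, and $\Rightarrow$ denotes convergence in law.

## 3 Main results

We give the setup in § 3.1 and construct the kernel and the features in § 3.2. We present the case of two inputs in § 3.3, before the general theorem in § 3.4. All proofs are in the appendices.

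### 3.1 Setup

**Assumption 1.** *The dimension $m=m(d)$ satisfies $d/m\to0$. The input dimension $l$ and the regularisation $\lambda>1/\sqrt2$ are fixed.*

The condition on $\lambda$ says that $\beta<1$. It is necessary for the diagonal of the DEK to converge, and the limit is then $q=\beta/(1-\beta)$ at unit inputs.

**Assumption 2.** *The rows of $Q$ are the first $d$ terms of an i.i.d. $\mathcal N(0,I_l)$ sequence, independent of the $V^{(t)}$.*

Both assumptions hold throughout. We fix a unit input $X$ and condition on $Q$. All statements hold for almost every sequence of rows, and limits are taken as $d\to\infty$.

### 3.2 The limiting kernel and the equilibrium features

**Proposition 1.** *For each $\omega\in[0,\pi]$, the equation*

$$\varrho=(1-\beta)\cos\omega\;\kappa_0(\varrho)+\beta\kappa_1(\varrho)\tag{2}$$

*has exactly one solution $\varrho(\omega)$ in $(-1,1)$. This solution is analytic in $\omega$, and $\varrho_*:=\varrho(0)\in(0,1)$. For unit inputs at angle $\omega>0$, the iterates of $\mathsf G$ from any Gram matrix with positive diagonal converge to*

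$$\Sigma_\omega=q\begin{pmatrix}1&\varrho(\omega)\\ \varrho(\omega)&1\end{pmatrix}.$$

*The same holds for $\omega=0$ if the initial features make a positive angle.*

Thus the ℓDEK equals $q$ on the diagonal but tends to $q\varrho_*$ next to it. Numerically, $\varrho_*\approx0.83$ at $\lambda=1$, and $\varrho_*\approx0.79$ for very large $\lambda$. For equal inputs, $\mathsf G$ fixes both $\Sigma_0$ and the constant matrix with entries $q$, so no amount of regularisation makes it a contraction.

At finite width, the features nevertheless forget their initial guess. We construct their equilibrium by coupling from the past (Propp & Wilson, 1996).

**Proposition 2.** *For all large $d$ and every input $X'\ne0$, there is a random vector $\psi_{X'}$ with the following property. For each initial guess $\phi$, almost surely,*

$$g^{(-1)}(\,\cdot\,;X')\circ\cdots\circ g^{(-s)}(\,\cdot\,;X')\,(\phi)=\psi_{X'}\quad\text{for all sufficiently large }s.$$

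*The joint law of these vectors at any finite set of inputs is invariant under SGD.*

To define the relevant scales, say that two runs with input $X$ *meet* at the first time $\tau$ when their distance is at most $e^{-3d}$. Start them with Gram matrix $\Sigma_0$, and set

$$T_d=\min\{t:\mathbb P(\tau>t)\le 1/e\},\qquad \delta_d=\frac{\pi}{d\,T_d}.\tag{3}$$

These numbers depend only on $d$, $m$, $\lambda$ and $QX$.

### 3.3 Two inputs

**Corollary 3.** *Let $X_d'$ be a unit input at angle $\omega_d$ from $X$. Suppose that $\omega_d\to\omega$ and $\omega_d/\delta_d\to r\in[0,\infty]$. Then both equilibrium features have squared norm tending to $q$ in probability, and*

$$\psi_X^\top\psi_{X_d'}\;\Rightarrow\;\begin{cases}q&\text{with probability }1/(1+r),\\ q\,\varrho(\omega)&\text{otherwise.}\end{cases}$$

For distinct inputs, the equilibrium kernel therefore agrees asymptotically with the ℓDEK if and only if $\omega_d/\delta_d\to\infty$. When $0<r<\infty$, it has no deterministic limit.

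### 3.4 General case

The update is positively homogeneous in $(X,\psi)$, so it suffices to perturb $X$ orthogonally. Fix $\xi_1,\dots,\xi_k\perp X$. For disjoint nonempty sets $B',B''\subseteq\{1,\dots,k\}$, define

$$\Lambda(B',B'')=\sqrt{2\pi}\;\mathbb E\Big(\min_{a\in B'}w^\top\xi_a-\max_{a\in B''}w^\top\xi_a\Big)_+,\qquad w\sim\mathcal N(0,I_l).$$

This is the motion-invariant measure of the hyperplanes separating the two sets of points. It is normalised so that $\Lambda(\{1\},\{2\})=|\xi_1-\xi_2|$.

Let $(\Pi_s)_{s\ge0}$ be the Markov chain on partitions of $\{1,\dots,k\}$ in which

- each pair of blocks merges at rate $1$;
- each block splits into an unordered pair $\{B',B''\}$ at rate $\Lambda(B',B'')$.

The one-block partition is accessible from every state, so there is a unique stationary law. Let $\Pi_\infty$ have this law. For a partition $\mathcal P$, let $\mathsf K_{\mathcal P}$ have entry $q$ for indices in the same block and $q\varrho_*$ otherwise.

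**Theorem 4.** *There is $c>0$ such that $e^{cd}\le T_d\le5^d$ for all large $d$. For the inputs $X_a=X+\delta_d\xi_a$, the following hold.*

*(a) Start $k$ runs from features of squared norm $q$. Suppose that they are equal within the blocks of a partition $\Pi_0$, and that the angles between blocks are bounded away from zero. For every $s>0$, their Gram matrix at time $\lfloor sT_d\rfloor$ converges in law to $\mathsf K_{\Pi_s}$.*

*(b) The Gram matrix of the equilibrium features $\psi_{X_1},\dots,\psi_{X_k}$ converges in law to $\mathsf K_{\Pi_\infty}$.*

**Inputs on a line.** For collinear $\xi_a$, a block is cut at each gap at a rate equal to the length of the gap. Hence $\Pi_\infty$ is the restriction of the invariant chromosome partition of Lambert et al. (2021, Theorem 1.2), with recombination rate one. Their Theorem 1.5 states that the length of the block of $0$ inside $[0,R]$, divided by $\log R$, converges in law to a standard exponential variable as $R\to\infty$. The limiting cells are therefore highly disconnected.

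### 3.5 Sensitivity to the initial guess

Taking $k=2$ and $\xi_1=\xi_2=0$ in Theorem 4(a) gives the law of forgetting.

**Corollary 5.** *Start two runs on the input $X$ from orthogonal features of squared norm $q$. Their inner product at time $\lfloor sT_d\rfloor$ converges in law to $q\varrho_*$ with probability $e^{-s}$, and to $q$ otherwise.*

The kernel iteration reaches any fixed accuracy in a number of steps independent of the width. The features need exponentially many steps.

## 4 Conclusion

The ReLU ℓDEK is the kernel of an equilibrium feature map, viewed at distances much larger than $\delta_d$. Its jump on the diagonal is the trace of a random mosaic at scale $\delta_d$. The identity $d\,\delta_dT_d=\pi$ ties the input resolution of the features to the time needed to reach them.

Our results concern finitely many inputs at a time, the linear data map, and the fixed step size of [DEK]. We have not identified the exponential growth rate of $T_d$.

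## References

[DEK] Anonymous. Stochastic gradient updates yield deep equilibrium kernels. Manuscript.

Y. Blumenfeld, D. Gilboa, and D. Soudry. A mean field theory of quantized deep networks: the quantization-depth trade-off. *NeurIPS*, 2019.

Y. Cho and L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

M. Esser, S. Probst, and E. Baake. Partitioning, duality, and linkage disequilibria in the Moran model with recombination. *Journal of Mathematical Biology*, 2016.

Z. Feng and J. Z. Kolter. On the neural tangent kernel of equilibrium models. arXiv:2310.14062, 2023.

T. Gao, X. Huo, H. Liu, and H. Gao. Wide neural networks as Gaussian processes: lessons from deep equilibrium models. arXiv:2310.10767, 2023.

J. Jonasson, J. E. Steif, and O. Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. arXiv:2308.09374, 2023.

C. Keup, T. Kühn, D. Dahmen, and M. Helias. Transient chaotic dimensionality expansion by recurrent networks. *Physical Review X*, 2021.

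J. F. C. Kingman. The coalescent. *Stochastic Processes and their Applications*, 1982.

A. Lambert, V. Miró Pina, and E. Schertzer. Chromosome painting: how recombination mixes ancestral colors. *Annals of Applied Probability*, 2021. Theorem numbers refer to arXiv:1807.09116.

M. Monteforte and F. Wolf. Dynamic flux tubes form reservoirs of stability in neuronal circuits. *Physical Review X*, 2012.

W. Nagel and V. Weiss. Crack STIT tessellations: characterization of stationary random tessellations stable with respect to iteration. *Advances in Applied Probability*, 2005.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1978.

E. O'Reilly and N. M. Tran. Stochastic geometry to generalize the Mondrian process. *SIAM Journal on Mathematics of Data Science*, 2022.

A. Politi, R. Livi, G.-L. Oppo, and R. Kapral. Unpredictable behaviour in stable systems. *Europhysics Letters*, 1993.

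J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 1996.

C. van Vreeswijk and H. Sompolinsky. Chaotic balanced state in a model of cortical circuits. *Neural Computation*, 1998.

M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

C. Wiuf and J. Hein. On the number of ancestors to a DNA sequence. *Genetics*, 1997.

## A Tools

**Conventions.** Step $t$ takes time $t$ to time $t+1$, and $\mathcal F_t$ is the information available before that step. Positive constants $c,C$ may change between lines. Estimates are uniform over the stated initial conditions, and "with high probability" means with probability $1-o(1)$.

We use the time scales

$$n=\lceil e^{6\gamma d}\rceil,\qquad n'=n+d^4,\qquad N=\lceil e^{8\gamma d}\rceil.$$

We take $\gamma\in(0,1/100)$ smaller than one tenth of the exponential rates in (4), (7), (10) and (11). None of those rates depends on $\gamma$.

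An event is *negligible* if its probability is $O(e^{-3d/2})$, which is $o(4^{-d})$. A union of $N^5$ events of probability $O(e^{-2d})$ is negligible, and this covers every union bound below.

**The data.** Write $Y=QX$. Almost surely, the following hold.

- We have $Q^\top Q/d\to I$, $Q^\top\mathbf 1/d\to0$ and $\sum_i|Q_i|^4=O(d)$, by the strong law.
- The empirical distribution function of the entries of $QX'$ converges uniformly to the standard normal one, uniformly over unit $X'$. This is the Glivenko–Cantelli theorem for half-spaces. In particular, at least $d/7$ entries are eventually below $-1$.
- Eventually $\min_{i\le d}|Y_i|\ge d^{-2}$, by the Borel–Cantelli lemma.

**Near isometry.** Let $I_t$ be the event that all singular values of $V^{(t)}/\sqrt m$ are within $2(d/m)^{1/4}$ of $1$. The Gaussian singular value bound gives $\mathbb P(I_t^c)\le2e^{-\sqrt{md}/2}$ (Wainwright, 2019, Theorem 6.1). This is smaller than every exponential in $d$. On $I_t$, the map from residuals to new features multiplies all lengths by $(1+o(1))/(\lambda\sqrt d)$.

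**Frozen gates.** At a step with matrix $V$, define the linear map

$$L_\chi(X',\phi)=\frac{1}{\lambda\sqrt{dm}}V^\top\big[(QX'-V\phi)\odot\mathrm u(V\chi)\big].$$

Then $g(\psi;X')=L_\psi(X',\psi)$.

**Lemma 6.** *Fix $\epsilon>0$ and let $x_a=(X_a,\phi_a)$, $a=1,2$, be deterministic. Each of the following holds with probability at least $1-e^{-cd}$, where $c$ depends on $\epsilon$.*

*(a) If $\phi_1,\phi_2\neq0$ have Gram matrix $\Sigma$, then both $h_1^\top h_2/(\lambda^2d)$ and $g(\phi_1;X_1)^\top g(\phi_2;X_2)$ are within $\epsilon|x_1||x_2|$ of $\mathsf G(\Sigma)_{12}$.*

*(b) If $\chi\ne0$, then $(L_\chi x_1)^\top L_\chi x_2$ is within $\epsilon|x_1||x_2|$ of $\beta x_1^\top x_2$.*

*Proof.* By homogeneity, assume $|x_a|=1$. Row $i$ contributes $(Q_i^\top X_1-v_i^\top\phi_1)(Q_i^\top X_2-v_i^\top\phi_2)$ times a product of gates. On expansion, one term is bounded by $|Q_i|^2$, two are sub-Gaussian with norm $O(|Q_i|)$, and one is sub-exponential with norm $O(1)$. The Hoeffding and Bernstein inequalities concentrate the four averages at an exponential rate.

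The mixed averages have mean $o(1)$ because $Q^\top\mathbf 1/d\to0$. In (a), the other means give the arc-cosine kernels. In (b), the symmetry $v_i\mapsto-v_i$ replaces the common gate by $1/2$. Finally, apply the near isometry. ∎

**Lemma 7.** *There are $K\ge1$ and $b<1$ with the following property. If $\chi^{(t)}$ is adapted and $\phi^{(t+1)}=L_{\chi^{(t)}}(X',\phi^{(t)})$, then for each $t\le7^d$,*

$$\mathbb P\big(|\phi^{(t)}|>K(|X'|+b^t|\phi^{(0)}|)\big)=O(e^{-2d}).$$

*Proof.* On $I_t$ we have $|\phi^{(t+1)}|\le C|X'|+A_t|\phi^{(t)}|$, where

$$A_t=(1+o(1))\,\frac{|V^{(t)}e\odot\mathrm u(V^{(t)}\chi^{(t)})|}{\lambda\sqrt d}$$

and $e$ is a unit vector parallel to $\phi^{(t)}$. Given $\mathcal F_t$, the variable $A_t^2$ is an average of independent sub-exponential variables with mean at most $\beta+o(1)$. It is also at most $C|V^{(t)}e|^2/d$.

Fix $\sqrt\beta<b'<b<1$. Conditionally, $\mathbb P(A_t>b')\le e^{-cd}$ and $\|A_t\|_{L^{2d}}\le C$. If $p$ is a sufficiently small constant multiple of $d$, the Cauchy–Schwarz inequality gives

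$$\mathbb E[A_t^p\mid\mathcal F_t]\le (b')^p+C^pe^{-cd/2}\le b^p.$$

By Minkowski's inequality, the $L^p$ norm of $|\phi^{(t)}|\mathbf 1_{I_0\cap\dots\cap I_{t-1}}$ is at most $C|X'|/(1-b)+b^t|\phi^{(0)}|$. Apply Markov's inequality with $K$ large. ∎

Lemma 7 applies to a single run. It also applies to the difference of two runs for as long as their gates agree.

Put $R=9K^2$, enlarging $K$ so that $R>q$. Call a feature *regular* if $\beta/4\le|\psi|^2\le R$. Consider inputs of norm $1+o(1)$. A run with bounded initial norm satisfies $|\psi^{(t)}|^2\le R$ for all $d\le t\le N$, outside a negligible event. Moreover,

$$|\psi^{(t)}|^2\le R\quad\Longrightarrow\quad\mathbb P(\psi^{(t+1)}\text{ is not regular}\mid\mathcal F_t)\le e^{-cd}.\tag{4}$$

This follows from Lemma 6 if $\psi^{(t)}\ne0$. If $\psi^{(t)}=0$, the next squared norm is $\beta/2+o(1)$ on $I_t$. Hence regular runs stay regular until time $N$ with high probability.

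**Lemma 8.** *Let $\chi$ be a run with input $X$ and a regular start. For $e^{-2d}\le\eta\le1$, set*

$$S_{t,i}(\eta)=\{\chi^{(t)}\ne0,\ |v_i^{(t)\top}\chi^{(t)}|\le\eta\}.$$

*(a) For every $A\in\mathcal F_t$, we have $\mathbb P(A\cap S_{t,i}(\eta))\le C\eta(\mathbb P(A)+e^{-cd})$.*

*(b) Outside a negligible event, two such runs with meeting time $\tau$ are within $Kb^{t-\tau}e^{-3d}$ at all times $t\in[\tau,N]$.*

*Proof.* (a) Consider a step from any nonzero feature, with preactivations $z=V\chi$. Let $r\le1/10$. If $0<|h|\le r\sqrt d$, then some row $i$ has $|Y_i-z_i|\le r\sqrt d$. In addition, at most $d/100$ of the other rows with $Y_j\le-1$ have open gates.

For fixed $i$, these two events are independent, and the second has probability at most $e^{-cd}$. Every centred Gaussian density is at most $1/(4|x|)$ at $x$, so the first has probability at most $2r\sqrt d/|Y_i|\le2rd^{5/2}$. Summing over $i$ gives

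$$\mathbb P(0<|h|\le r\sqrt d)\le re^{-cd}.$$

This also holds from the zero feature, where $h=Y/2$.

Now $\mathbb P(S_{t,i}(\eta)\mid\mathcal F_t)\le\min(1,\eta/|\chi^{(t)}|)\mathbf 1_{\chi^{(t)}\ne0}$. Features with norm above a small constant contribute at most $C\eta\mathbb P(A)$. For the others, use $I_{t-1}$ and sum the preceding bound over the $O(d)$ dyadic scales above $\eta$, treating norms below $\eta$ together. They contribute at most $C\eta e^{-cd}$.

(b) Lemma 7 gives the bound from $\tau$ until the next disagreement of gates. Up to and including that step, the preactivations differ by at most $e^{-2d}$, outside a negligible event. A disagreement therefore forces some $S_{t,i}(e^{-2d})$ for one of the runs. The union of these events is negligible by (a). ∎

## B Analysis

After proving the two propositions, we show that one disagreeing gate separates two runs (Lemma 9), and that any collection of runs quickly sorts into clusters (Lemma 10). Clusters merge at rate $1/T_d$ (Lemma 11), one pair at a time (Lemma 12). Lemma 13 adds the splitting rates, and the theorem follows.

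### B.1 Existence

*Proof of Proposition 1.* Let $F_\omega$ be the right side of (2). The Taylor coefficients of each of $\kappa_0,\kappa_1$ are nonnegative and sum to one. Thus $F_\omega$ maps the open unit disc holomorphically into itself. It is not an automorphism, since $F_\omega(-1)=0$. For small $\theta>0$,

$$F_\omega(\cos\theta)\le1-(1-\beta)\theta/\pi<\cos\theta,$$

so it has a fixed point in $(-1,1)$. By the Schwarz lemma, this fixed point is unique, has derivative of modulus less than one, and attracts compact subsets of the disc uniformly. The implicit function theorem gives analyticity. Since $F_0>0$ on $(-1,1)$, we have $\varrho_*>0$.

Write $\mathsf G(\Sigma)=\lambda^{-2}\mathbb E\,hh^\top$, where $h_a=(y_a-z_a)\mathrm u(z_a)$. Here $z\sim\mathcal N(0,\Sigma)$, and $y$ is an independent pair of standard Gaussians with correlation $\cos\omega$. The new angle satisfies

$$\sin^2\theta^+\ge\frac{\mathbb E[h_1^2;\,z_1>0>z_2]}{\mathbb Eh_1^2}\ge\frac{\theta}{\pi(1+\Sigma_{11})}.$$

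Consequently, $\mathsf G$ maps the compact set

$$\mathcal C=\{R_-\le\Sigma_{11},\Sigma_{22}\le R_+,\ \theta\ge\theta_0\}\tag{5}$$

into its interior whenever $0<R_-<\beta$, $R_+>q$ and $0<\theta_0<1/(\pi(1+R_+))$. The diagonal converges uniformly to $q$, and on matrices with that diagonal the correlation evolves by $F_\omega$. Uniform continuity now gives $\mathsf G^t\to\Sigma_\omega$ uniformly on $\mathcal C$.

Every matrix with positive diagonal and positive angle belongs to such a set. If $\omega>0$ and $\theta=0$, one step produces a positive angle, because $\cos\omega+\sqrt{\Sigma_{11}\Sigma_{22}}<\sqrt{(1+\Sigma_{11})(1+\Sigma_{22})}$. ∎

Call a sequence of Gram matrices an *$\epsilon$-orbit* if each term is within $\epsilon$ of the image under $\mathsf G$ of the preceding term. The proof also gives the following stability property. For every neighbourhood of $\Sigma_\omega$ there are $t_0$ and $\epsilon$ such that $\epsilon$-orbits started in $\mathcal C$ lie in that neighbourhood from time $t_0$ onwards. If they start within $\epsilon$ of $\Sigma_\omega$, they lie in it at all times.

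*Proof of Proposition 2.* By homogeneity, take $|X'|=1$. Start two runs anywhere. After one step both are nonzero with probability at least $1-2^{1-d}$. For equal inputs $\mathsf G_{12}\ge0$, so by Lemma 6(a) their angle after a second step is at most $2\pi/3$ with high probability. At a third step, all gates of both runs are then closed with probability at least $6^{-d}$. In that case both runs become zero, and they agree forever.

The compositions started at times $-s$ and $-s-1$ therefore differ at time $0$ with probability at most $(1-6^{-d}/2)^{\lfloor s/3\rfloor}$. The Borel–Cantelli lemma gives the limit. The same bound shows that it does not depend on the initial guess. Shifting time gives invariance. ∎

Taking $s=7^d$ in this argument and applying Lemma 7 shows that $|\psi_{X'}|^2\le R$ with high probability when $|X'|=1+o(1)$. By invariance and (4), these equilibrium features are regular with high probability.

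### B.2 Separation and clustering

**Lemma 9.** *Consider two runs with regular starts, whose inputs converge to unit vectors at angle $\omega$. Let $\Sigma^{(t)}$ be their Gram matrix, and fix $\epsilon>0$. The following hold uniformly over $d\le t\le N$.*

*(a) If the initial angle is at least $d^{-2/3}$, then $\|\Sigma^{(t)}-\Sigma_\omega\|\le\epsilon$ with high probability.*

*(b) The probability that the gates disagree at some step before $t-d$, and yet $\|\Sigma^{(t)}-\Sigma_\omega\|>\epsilon$, tends to zero.*

*Proof.* We may assume that the runs stay regular and that all near isometries hold. Put $z_{ia}=v_i^\top\psi_a$. Bounding the distance from $h_1$ to the line through $h_2$ gives

$$\sin^2\theta^+\ge\frac cd\sum_{i:\ z_{i1}>0>z_{i2}}h_{i1}^2.\tag{6}$$

(a) At least $d/7$ rows have $(QX_1)_i\le-1$. Each enters this sum independently with probability $\theta/(2\pi)$, and then contributes at least one. Hence $\theta^+\ge\sqrt{c_1\theta}$, except with probability $e^{-cd\theta}$. Starting from $\theta\ge d^{-2/3}$, the angle therefore exceeds $c_1/2$ at time $\lfloor d/2\rfloor$ with high probability.

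From now on, fix $\mathcal C$ in (5) with $R_-=\beta/4$, $R_+=R$ and $\theta_0\le c_1/2$. By Lemma 6 there is $c_0>0$, independent of $\omega$, such that

$$\Sigma^{(s)}\in\mathcal C\quad\Longrightarrow\quad\mathbb P(\Sigma^{(s+1)}\notin\mathcal C\mid\mathcal F_s)\le e^{-c_0d}.\tag{7}$$

With high probability the chain stays in $\mathcal C$ until time $N$. Any fixed number of steps preceding $t$ have errors $o(1)$ in probability. The stability property proves (a).

(b) Given the past, the pairs $(z_{i1},z_{i2})$ are i.i.d. At the first disagreement, condition on their unordered collection and select a pair with opposite signs, say $z_{i1}>0>z_{i2}$. Its index $i$ is uniform. Uniform convergence of the empirical distribution of $QX_1$ gives $|(QX_1)_i-z_{i1}|\ge d^{-1/10}$ with conditional probability $1-o(1)$. By (6), the next angle is at least $cd^{-3/5}\ge d^{-2/3}$. Apply (a) from that time. ∎

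**Neighbourhoods.** For any size up to $\max(k,2)$, let $\Sigma_*$ be the matrix with diagonal $q$ and other entries $q\varrho_*$. It is positive definite. Let $U(\epsilon)$ be the closed $\epsilon$-ball around it.

Fix $\epsilon_0$ so that matrices in $U(2\epsilon_0)$ are positive definite, have positive entries, and have all principal $2\times2$ submatrices in $\mathcal C$. Fix $\epsilon'$ so that, for equal inputs $X$, all $2\epsilon'$-orbits started in $U(\epsilon')$ stay in $U(\epsilon_0)$. These choices precede that of $\gamma$. A further radius $\epsilon_1\le\epsilon'$, which depends on $\gamma$, is fixed in Lemma 11.

**Types.** Consider $k$ runs with inputs $X_a=X+\delta\xi_a$, where $e^{-3d}/d\le\delta\le e^{-7\gamma d}$. We allow the vectors $\xi_a\perp X$ to depend on $d$, provided they converge.

A state has *type* $\mathcal P$ if its features are regular, those in a common block are within $d\delta$, and those in different blocks make angles of at least $d^{-2/3}$. It is *settled* if, in addition, its Gram matrix is within $\epsilon_1$ of $\mathsf K_{\mathcal P}$. The next lemma holds for any fixed $\epsilon_1$.

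**Lemma 10.** *(a) Start from a state of type $\mathcal P$, and let $d\le t\le4n$. With high probability, the state at time $t$ has type $\mathcal P$ and its Gram matrix is within any fixed distance of $\mathsf K_{\mathcal P}$.*

*(b) From regular features, the state at time $d^2$ is settled with high probability. From features of bounded norm, a settled state is reached within $d^4$ steps, outside a negligible event.*

*Proof.* By Lemma 6, squared norms follow the contraction $x\mapsto\beta(1+x)$ up to errors that vanish in probability. They are therefore close to $q$ at the stated times.

(a) Lemma 9(a) handles pairs in different blocks. Within a block, Lemma 7 bounds the distance at time $s$ by $K(C\delta+b^sd\delta)$ until the gates disagree. The conditional probability of a first disagreement is thus $O(d^2\delta)$ per step. Since $nd^2\delta\to0$, none occurs with high probability.

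(b) If a pair disagrees before step $d^2-d$, apply Lemma 9(b). Otherwise its distance at that time is $O(\delta)$ by Lemma 7, and it stays so until time $d^2$ as in (a). With high probability, every pair is therefore either within $d\delta$ or has Gram matrix close to $\Sigma_*$. This dichotomy makes the first relation transitive, so the state is settled.

For the last claim, wait $d$ steps so that the squared norms remain at most $R$. Then make $d$ successive attempts of $d^2+1$ steps each. Every attempt fails with conditional probability $o(1)$. ∎

### B.3 Merging

For two runs with input $X$ and initial Gram matrix $\Sigma$, write $\mathbb P_\Sigma$ for the law of their Gram process. This process is a Markov chain, by rotation invariance of $V^{(t)}$. Put $f=\mathbb P_{\Sigma_*}(\tau\le n)$.

**Lemma 11.** *We have $4^{-d}\le f\le ne^{-c_0d}$ and $T_d=(1+o(1))n/f$. If $\epsilon_1$ is small enough, then*

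$$\mathbb P_\Sigma(\tau\le t)=(1+o(1))f$$

*uniformly over $\Sigma\in U(\epsilon_1)$ and $n\le t\le n+2d^4$.*

*Proof.* At an acute angle, all gates of both runs close with probability at least $4^{-d}$. This gives the lower bound on $f$. Meeting requires leaving $\mathcal C$, so (7) gives the upper bound.

*Step 1: comparing transitions.* Let $Z=V[\psi_1,\psi_2]$, whose rows are independent $\mathcal N(0,\Sigma)$ vectors. As a measurable function of $Z$, choose a $d\times2$ matrix $O$ with orthonormal columns whose span contains both residuals. Put $M=O^\top VV^\top O$. The next Gram matrix is a function of $(Z,M)$ that does not involve $\Sigma$. Splitting $V$ along the span of the features gives

$$M=O^\top Z\Sigma^{-1}Z^\top O+W.$$

Here $W$ is independent of $Z$ and has the Wishart density proportional to $(\det W)^{(m-5)/2}e^{-\operatorname{tr}W/2}$.

For a large constant $C_1$, the event

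$$\mathcal K=\{\|Z\|_F^2\le C_1d,\ mI/2\preceq M\preceq2mI\}$$

fails with probability at most $e^{-2d}$, uniformly over $\Sigma\in U(\epsilon_0)$. On $\mathcal K$ we have $W\succeq mI/4$ for every such $\Sigma$, since $d=o(m)$. The gradient of the Wishart log density is $((m-5)W^{-1}-I)/2$, which is therefore bounded.

It follows that on $\mathcal K$, the joint log density of $(Z,M)$ is $Cd$-Lipschitz in $\Sigma$. Let $\nu$ be the law of the next Gram matrix from $\Sigma_*$, conditioned on $\mathcal K$. It has bounded support. For small $\epsilon_1$, all $\Sigma\in U(\epsilon_1)$ and all measurable $A$,

$$e^{-\gamma d}\nu(A)\le\mathbb P_\Sigma(\Sigma^{(1)}\in A)\le e^{\gamma d}\nu(A)+e^{-2d}.\tag{8}$$

*Step 2: regeneration.* We use the splitting construction of Nummelin (1978). At each visit to $U(\epsilon_1)$, with probability $e^{-\gamma d}$ the next state is drawn afresh from $\nu$. Call this a regeneration, and put $n_1=\lceil e^{2\gamma d}\rceil$.

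Apply Lemma 10(b) with equal inputs and $d\delta=e^{-3d}$. Outside a negligible event, every interval of $n_1$ steps before $\min(\tau,N)$ contains a regeneration.

Let $F(t)=\mathbb P_\nu(\tau\le t)$. Let $p$ be the probability, starting from $\nu$, of meeting before the next regeneration. For times up to $3n$, and up to negligible additive errors,

$$\begin{gathered}F(n_1)\le(n_1+1)p,\qquad F(t+s)-F(t)\le(s+n_1+1)p,\\ F(n)\ge1-(1-p)^{\lfloor n/n_1\rfloor},\\ F(t-n_1)\le\mathbb P_\Sigma(\tau\le t)\le F(t)+e^{\gamma d}F(n_1).\end{gathered}\tag{9}$$

The first line is a union bound over the time of the last regeneration at or before $\tau$. The second uses independence of the cycles. The third restarts the chain at its first regeneration, and bounds $\mathbb P_\Sigma(\tau\le n_1)$ by (8).

By (7) and the third line, $F(n)\to0$. The second line then gives $p\le Cn_1F(n)/n$, up to a negligible error. Since $e^{\gamma d}n_1^2/n\to0$ and $f\ge4^{-d}$, the inequalities (9) show that every probability in the statement equals $(1+o(1))F(n)$.

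*Step 3: the time scale.* Divide time into rounds. Each round ends at $\tau$, or at the first visit to $U(\epsilon_1)$ after at least $n$ steps, whichever comes first. Outside a negligible event, a round lasts at most $n'$ steps. It ends at $\tau$ with conditional probability $(1+o(1))f$. Thus $f\tau/n$ converges in law to a standard exponential variable, and (3) gives $T_d=(1+o(1))n/f$. ∎

In particular, $e^{c_0d}/2\le T_d\le5^d$ for large $d$, which is the first assertion of Theorem 4.

A fluctuation that merges two runs could conceivably merge others as well. We now exclude this. Consider $j\le k$ runs with input $X$, started in $U(\epsilon_1)$. Let $H$ be their matrix of residuals at step $s$, and define

$$E_s=\Big\{\Sigma^{(s)}\in U(\epsilon_0),\ \big\|H^\top H/(\lambda^2d)-\mathsf G(\Sigma^{(s)})\big\|>\epsilon'\Big\},\qquad E=\bigcup_{s<n'}E_s.$$

Lemma 6 gives $\mathbb P(E_s\mid\mathcal F_s)\le e^{-cd}$. Outside $E$ and a negligible event, the Gram matrix stays in $U(\epsilon_0)$ through time $n'$, so no pair meets.

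**Lemma 12.** *The probability that two different pairs meet by time $n'$ is $o(f)$.*

*Proof.* Let $M_a$ be the event that a pair not containing run $a$ meets by time $n'+d$. Lemma 11 gives $\mathbb P(M_a)=O(f)$. If two different pairs meet by time $n'$, then every $M_a$ occurs, outside a negligible event. Indeed, if both pairs contain $a$, their other members meet by Lemma 8(b).

We show that $E_s$ forces some run to behave atypically even after conditioning on the Gram process of all the others.

*Step 1: the randomness belonging to one run.* Condition on $\mathcal F_s$, with $\Sigma=\Sigma^{(s)}\in U(\epsilon_0)$. Let $z_i\in\mathbb R^j$ be the preactivations in row $i$. Let $e_a$ be the unit vector along the component of feature $a$ orthogonal to the other features. Then $x_a=Ve_a$ has entries

$$x_{ia}=(\Sigma^{-1}z_i)_a\big/\sqrt{(\Sigma^{-1})_{aa}}.$$

In a suitable orthonormal basis, write $V=(V_1,V_2)$, where $V_1$ acts on the span of the other features and $x_a$ is the first column of $V_2$. The preactivations and the next Gram matrix of the other runs are measurable with respect to $\mathcal G=\sigma(\mathcal F_s,V_1,V_2V_2^\top)$.

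By rotation invariance, we may enlarge the probability space so that

$$x_a=(V_2V_2^\top)^{1/2}\,\tilde x_a/|w|.$$

Here $w\sim\mathcal N(0,I_{m-j+1})$ is independent of $\mathcal G$, and $\tilde x_a$ consists of its first $d$ coordinates. Since $d=o(m)$, we have $|x_a-\tilde x_a|\le o(1)|\tilde x_a|$ outside an event of probability $O(e^{-2d})$.

Enumerate the functions $\varphi(y,z_{-a},x)$ that are complex exponentials with rational frequencies. Let $\bar\varphi(y,z_{-a})$ be the standard Gaussian average in $x$. For an integer $J$, let $E_{s,a}$ be the event that $\big||\tilde x_a|^2/d-1\big|>1/J$, or that

$$\Big|\frac1d\sum_i\big[\varphi(Y_i,z_{i,-a},\tilde x_{ia})-\bar\varphi(Y_i,z_{i,-a})\big]\Big|>\frac1J$$

for one of the first $J$ functions. The Hoeffding and Bernstein inequalities give

$$\mathbb P(E_{s,a}\mid\mathcal G)\le e^{-cd}.\tag{10}$$

*Step 2: these events cover $E_s$.* We claim that for some fixed $J$ and all large $d$, we have $E_s\subseteq\bigcup_aE_{s,a}$ outside the exceptional events of Step 1.

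Otherwise, there is a sequence of deterministic configurations in $E_s$, with $d\to\infty$ and $J\to\infty$, that pass all the tests. For every $a$ we have $|x_a|^2/d\to1$, so the empirical laws of $(Y_i,z_i)$ are tight. Along a subsequence, $\Sigma$ converges and these laws converge to the law of some $(y,z)$.

The tests show that, for each $a$, the variable $(\Sigma^{-1}z)_a/\sqrt{(\Sigma^{-1})_{aa}}$ is standard Gaussian and independent of $(y,z_{-a})$. Let $\Phi(t_0,t)=\mathbb E\,e^{\mathrm i(t_0y+t^\top z)}$. Gaussian integration by parts in each of these variables gives $\Sigma^{-1}\nabla_t\Phi=-t\,\Phi$. Hence $z\sim\mathcal N(0,\Sigma)$, independently of $y\sim\mathcal N(0,1)$.

The empirical second moments of $Y$ and of each $x_a$ converge to those of their limits. Thus $y^2+|z|^2$ is uniformly integrable along the sequence. Products of residuals are almost everywhere continuous functions of $(y,z)$ with quadratic growth. Therefore $H^\top H/(\lambda^2d)\to\mathsf G(\Sigma)$, which contradicts $E_s$.

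*Step 3: conclusion.* Given everything up to time $s+1$, the conditional probability of $M_a$ depends only on the Gram process of the other runs up to that time. It is therefore $\mathcal G$-measurable. By (10),

$$\mathbb P(E_{s,a}\cap M_a)\le e^{-cd}\,\mathbb P(M_a).$$

Outside a negligible event, two meetings force some $E_s$ and every $M_a$. Summing over $s$ and $a$ bounds their probability by $Cn'e^{-cd}f+o(4^{-d})=o(f)$. ∎

### B.4 Merging and splitting together

Now take $\delta_d\le\delta\le e^{-7\gamma d}$ and put $\varepsilon=nd\delta/\pi$. Then $\varepsilon\to0$ and $f=(1+o(1))\,\varepsilon\delta_d/\delta$. In particular, negligible events have probability $o(\varepsilon)$.

**Lemma 13.** *Start from a settled state of type $\mathcal P$. Let $\sigma$ be the first time at or after $n$ at which the state is settled, and let $\mathcal P^+$ be its type. Then $\mathbb P(\sigma>n')=o(\varepsilon)$. For $\mathcal P'\ne\mathcal P$,*

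$$\mathbb P(\mathcal P^+=\mathcal P')=o(\varepsilon)+\begin{cases}f&\text{if }\mathcal P'\text{ merges two blocks of }\mathcal P,\\ \varepsilon\Lambda(B',B'')&\text{if }\mathcal P'\text{ splits one block into }B',B'',\\ 0&\text{otherwise.}\end{cases}$$

*Proof.* The bound on $\sigma$ follows from Lemmas 7 and 10(b).

For each block $B$, start a *reference run* $\chi_B$ with input $X$ at one of the features of that block. The Gram matrix of the references starts in $U(\epsilon_1)$. Define $E_s$ and $E$ for these references. For $a\in B$, set

$$\Delta_a^{(0)}=(\psi_a^{(0)}-\chi_B^{(0)})/\delta,\qquad \Delta_a^{(t+1)}=L_{\chi_B^{(t)}}(\xi_a,\Delta_a^{(t)}).$$

Let $\zeta$ be the first step at which the gates of some run and its reference disagree. For $t\le\zeta$ we have exactly

$$\psi_a^{(t)}=\chi_B^{(t)}+\delta\Delta_a^{(t)}.$$

By Lemma 7 and Gaussian tails, the following bounds hold through time $n'$ outside a negligible event: $|\Delta_a^{(t)}|\le Cd$, $|v_i^{(t)\top}\Delta_a^{(t)}|\le d^3$, and $|\Delta_a^{(t)}|\le C$ for $t\ge d$.

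Put $\eta=d^3\delta$. A row causing the first disagreement then satisfies $S_{t,i}(\eta)$ for the corresponding reference. To see that this reference is nonzero, note that a zero reference almost surely had all gates closed at the preceding step. All runs in its block would then be zero too, and could not disagree with it.

*Step 1: the two rare events do not coincide.* For all $s,t<n'$, every row and every reference,

$$\mathbb P(E_s\cap S_{t,i}(\eta))\le C\eta e^{-cd}.\tag{11}$$

For $s<t$ this is Lemma 8(a). For $s>t$, combine that lemma with $\mathbb P(E_s\mid\mathcal F_s)\le e^{-cd}$.

For $s=t$, condition on $\mathcal F_t$ and on $S_{t,i}(\eta)$, with the Gram matrix in $U(\epsilon_0)$. The other rows keep their law and concentrate as in Lemma 6. Row $i$ has one preactivation bounded by $\eta$, and its other preactivations retain Gaussian tails. Since $Y_i^2=O(\sqrt d)$, this row changes $H^\top H/d$ by a fixed amount with probability at most $e^{-cd}$. This proves (11).

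Summing gives

$$\mathbb P(\zeta<n',\,E)\le C(n')^2d\,\eta e^{-cd}+o(\varepsilon)=o(\varepsilon).\tag{12}$$

*Step 2: the case $\zeta\ge n'$.* At time $\sigma\le n'$, every run is within $C\delta$ of its reference, so no block splits. If two references meet by time $n$, their blocks have merged at time $\sigma$, by Lemma 8(b).

Conversely, suppose that two blocks have merged at time $\sigma$. Their references are then within $2d\delta$, and their norms are bounded above and below. With conditional probability $1-o(1)$, their gates agree for $d^2$ further steps, and they meet by Lemma 7. The probability that the blocks merge without a meeting by time $n$ is therefore at most

$$2\,\mathbb P(n<\tau\le n'+d^2)+o(\varepsilon)=o(\varepsilon),$$

by Lemma 11. Meetings force $E$ outside a negligible event. So Lemmas 11 and 12 and (12) show that this case contributes $f+o(\varepsilon)$ to each binary merger, and $o(\varepsilon)$ to every other change.

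*Step 3: the effect of a disagreement.* Let $A_t\in\mathcal F_t$ be the event that $\zeta\ge t$, the reference Gram matrix is in $U(\epsilon_0)$, and the bounds on $|\Delta_a^{(t)}|$ hold. By (12), up to total probability $o(\varepsilon)$, we need only consider the events $\{\zeta=t\}\cap A_t\cap E^c$ for $t<n'$.

On $A_t$, the conditional probability of $\zeta=t$ is $O(d^2\delta)$, and it is $O(d\delta)$ when $t\ge d$. In particular, $\mathbb P(A_t)\to1$ uniformly in $t<n'$. We discard three more possibilities, each of total probability $o(\varepsilon)$.

- The step $t$ lies outside $[d,n-d-1]$. There are only $O(d^4)$ such steps.
- Two different pairs $(i,B)$ satisfy $|v_i^\top\chi_B|\le\eta$. The reference Gram matrix is uniformly positive definite, so this has probability $O(d^2\eta^2)$ per step.
- The disagreeing row has $|Y_i|<d^{-1/10}$. There are $o(d)$ such rows, each disagreeing with probability $O(\delta)$.

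What remains involves one row $i$ and one block $B$. Let $B'$ and $B''$ contain the runs of $B$ whose $i$th gate is open and closed, respectively. Let $\mathcal P'$ be the resulting partition, with $\mathcal P'=\mathcal P$ if either set is empty.

The state at time $t+1$ has type $\mathcal P'$. Indeed, runs in a common block of $\mathcal P'$ have always had equal gates, so they are within $C\delta$ by Lemma 7. Runs on opposite sides of the cut make an angle of at least $cd^{-3/5}$, by (6). Finally, row $i$ moves a feature by only $O((1+|Y_i|)/\sqrt d)=o(1)$. All runs are thus within $o(1)$ of their references, which gives regularity and keeps the old blocks apart.

By Lemma 10(a), the state at time $n$ is settled with type $\mathcal P'$, with conditional probability $1-o(1)$. The events under consideration have total probability $O(\varepsilon)$, so the resulting error is $o(\varepsilon)$.

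*Step 4: the rate of a cut.* It remains to compute the probability that a single row $v$ separates nonempty sets $B'$ and $B''$. Work on $A_t$ with $t\ge d$, and write $\Delta_a=s_a\chi_B+\Delta_a^\perp$ with $\Delta_a^\perp\perp\chi_B$. The sign of $v^\top\psi_a$ is that of $x+\delta w_a$, where

$$x=\frac{v^\top\chi_B}{|\chi_B|},\qquad w_a=\frac{v^\top\Delta_a^\perp}{(1+\delta s_a)|\chi_B|}.$$

The variable $x$ is standard Gaussian and independent of the Gaussian vector $(w_a)$. Integrating over $x$ and counting both orientations, the conditional probability of the cut is

$$\frac{2\delta}{\sqrt{2\pi}}\;\mathbb E\Big[\Big(\min_{a\in B'}w_a-\max_{a\in B''}w_a\Big)_+\,\Big|\,\mathcal F_t\Big]+o(\delta).\tag{13}$$

Let $\Gamma_t$ be the Gram matrix of $(\chi_B,(\Delta_a)_{a\in B})$, and let $\Gamma$ be that of $(X,(\xi_a)_{a\in B})$. Lemma 6(b) gives $\Gamma_{t+1}=\beta(\Gamma+\Gamma_t)+o(1)$ in probability for $t\ge d/2$, where $\Gamma_t$ is bounded by Lemma 7. Iterating over a large fixed number of steps shows that $\Gamma_t-q\Gamma\to0$ in probability, uniformly over $d\le t\le n$.

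Since $\xi_a\perp X$, the covariance of $(w_a)$ tends to the Gram matrix of the $\xi_a$. Thus (13), divided by $\delta$, is bounded on $A_t$ and tends in probability to $\Lambda(B',B'')/\pi$. Summing over $d$ rows and $(1+o(1))n$ steps gives $\varepsilon\Lambda(B',B'')+o(\varepsilon)$. ∎

### B.5 Proofs of the main results

*Proof of Theorem 4.* The bounds on $T_d$ were obtained after Lemma 11. For use in Corollary 3, we allow any $\delta\in[\delta_d,e^{-7\gamma d}]$ with $\delta_d/\delta\to\alpha\in[0,1]$. Let $\mathcal A$ be the generator with merging rate $\alpha$ and splitting rates $\Lambda$, and let $\Pi$ be the corresponding chain. The theorem is the case $\delta=\delta_d$, where $\alpha=1$ and $n/\varepsilon=T_d$.

From a settled state, apply Lemma 13 repeatedly. This gives stopping times $\sigma_j$ and types $\mathcal P_j$. Uniformly over the past, the next type has transition probabilities $I+\varepsilon\mathcal A+o(\varepsilon)$, and $n\le\sigma_{j+1}-\sigma_j\le n'$ except with probability $o(\varepsilon)$. For $O(1/\varepsilon)$ steps, we can therefore couple $(\mathcal P_j)$ to the Markov chain with transition matrix $I+\varepsilon\mathcal A$, with failure probability $o(1)$.

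Let $t=(s+o(1))n/\varepsilon$, and let $j$ be the first index with $\sigma_j\ge t-3n$. With high probability, $j=(s+o(1))/\varepsilon$ and $n\le t-\sigma_j\le3n$. Hence $\mathcal P_j\Rightarrow\Pi_s$. Lemma 10(a), applied at $\sigma_j$, shows that the Gram matrix at time $t$ converges in law to $\mathsf K_{\Pi_s}$.

In (a), the initial state has type $\Pi_0$. It is settled with that type at time $d$, with high probability. This proves (a).

For (b), start from the equilibrium features. They are independent of the future matrices, and with high probability the state is settled at time $d^2$. Pass to any subsequence along which its type converges in law. By invariance, the equilibrium Gram matrix converges along this subsequence to $\mathsf K_{\Pi_s}$, for every $s>0$. Letting $s\to\infty$ identifies the limit as $\mathsf K_{\Pi_\infty}$. This argument applies whenever $\mathcal A$ has a unique stationary law. ∎

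*Proof of Corollary 3.* By passing to subsequences, it suffices to treat two cases.

*Case 1: $\omega_d\le e^{-7\gamma d}/2$.* By homogeneity, we may replace $X_d'$ by $X_d'/\cos\omega_d=X+\delta\xi_2$. Here $\delta=\max(\delta_d,\tan\omega_d)$, $\xi_2\perp X$ and $|\xi_2|=\tan\omega_d/\delta$. Put $\xi_1=0$, and pass to a subsequence along which $\xi_2$ and $\delta_d/\delta$ converge.

The limiting chain has two states, with merging rate $\alpha$ and splitting rate $|\xi_2|$. At least one of these rates equals $1$. Its unique stationary law gives the one-block partition probability $\alpha/(\alpha+|\xi_2|)=1/(1+r)$, and the preceding proof applies.

*Case 2: $\omega_d>e^{-7\gamma d}/2$.* Now $r=\infty$. Consider a step from regular features $\psi,\psi'$, and put $x=(X,\psi)$ and $x'=(X_d',\psi')$. For all $s\ge0$,

$$|x-sx'|\ge|X-sX_d'|\ge\omega_d/\pi.$$

Apply Lemma 6(b) to an orthonormal basis of the span of $x$ and $x'$. With high probability, $L_\psi$ distorts lengths on that span by a bounded factor. So either the gates disagree at this step, or the new features make an angle of at least $c\omega_d$. In the second case, their gates disagree at the next step with probability at least $c\omega_d/\pi$.

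Since $N\omega_d\to\infty$, runs started at equilibrium disagree before step $N/2$ with high probability. By Lemma 9(b), their Gram matrix at time $N$ converges in probability to $\Sigma_\omega$. By invariance, so does the equilibrium Gram matrix. ∎
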